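# Nearly Optimal Local Solvers for Katz Diffusion on Graphs of Unbounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Push-type solvers for graph diffusion equations owe their runtime bounds to a residual whose $\ell_1$ norm decreases. For Katz diffusion this argument needs $\alpha<1/d_{\max}$, although the diffusion is defined and used up to $\alpha<1/\|A\|_2$. We give a local solver for this larger range. For fixed $\delta,\kappa>0$ and $\alpha\|A\|_2\le1-\delta$, it finds every entry $f_v$ to within $\epsilon\sqrt{d_v}$ in time $O(\epsilon^{-2}(H/\epsilon)^\kappa)$, where $H$ bounds the Katz centrality of the source. Neither the degrees nor the size of the graph enter the bound, and the exponent 2 is optimal. As a consequence, the cost of a Katz vector is nearly proportional to its participation ratio. We also prove three barriers. Deterministic solvers need linear time. A graph-independent bound valid for every source costs $\exp(\Theta(\log^2(1/\epsilon)))$. Finally, the local SOR and Chebyshev methods for PageRank do not achieve the hoped-for accelerated runtime.

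## 1 Introduction

A graph diffusion equation (GDE) spreads a source vector $\mathbf s$ through powers of a propagation matrix. Omitting the term that only repeats the input, it reads

$$f=\sum_{k\ge1}c_kM^k\mathbf s. \tag{1}$$

For Personalized PageRank (PPR) and the heat kernel, $M=AD^{-1}$ conserves mass. This is why local push [2] has a runtime independent of the graph. Katz diffusion uses $M=\alpha A$ and $c_k=1$. It converges whenever $\alpha\|A\|_2<1$, but it creates mass at every node of degree above $1/\alpha$.

Bai, Zhou, Yang and Xiao [1] observe that diffusion vectors have small participation ratios, and they localize standard iterative solvers to exploit this. Their proofs need a monotone residual. Their Katz bounds therefore assume $\alpha<1/d_{\max}$, while their experiments take $\alpha$ near $1/\|A\|_2$. These thresholds can differ by a factor $\sqrt{d_{\max}}$, so the gap is widest on graphs with hubs. For the same reason, they leave the runtime of their accelerated solvers open.

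This paper studies what locality costs when monotonicity is lost. **The main results are**

- **A solver free of degree and size.** On every undirected graph, LocalBoost approximates (1) with $M=\alpha A$ in time nearly $\epsilon^{-2}$, which is optimal (Theorem 3.4, Proposition 5.1). The total diffused mass enters only through a subpolynomial factor.

- **The participation ratio bounds the cost.** A Katz vector with participation ratio $p(f)$ can be approximated to relative error in time nearly $d_{\max}\cdot np(f)$ (Corollary 4.2). This product cannot be improved in general.

- **Two necessary features of the solver.** Without a bound on the mass, the query complexity is quasi-polynomial in $1/\epsilon$, even for $\alpha=0.01/\|A\|_2$ (Theorem 5.2). Without randomization, $\Omega(n)$ queries are needed on trees where LocalBoost takes time $n^{o(1)}$ (Theorem 5.3).

- **A negative answer on acceleration.** For every PPR damping factor below $1/5$, LocalSOR with a FIFO queue and LocalCH can need $\epsilon^{-p}$ operations with $p>1$. The exponent tends to 2 as the damping factor tends to 0 (Theorem 5.4).

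*Appendix A discusses earlier work, and Appendix B contains the proofs.*

## 2 Katz Diffusion, Localization, and Existing Solvers

**Notations.** The graph is simple and undirected, with $n$ nodes and none isolated. Its adjacency and degree matrices are $A$ and $D$. A *local solver* may query the degree or the $i$-th neighbor of any node it has seen. It uses no preprocessing and outputs zero at unseen nodes. Arithmetic and random choices have unit cost.

**Katz diffusion.** Let $M=\alpha A$ with $\|M\|_2\le1-\delta$. The Katz vector of a node $s$ and the vector of Katz centralities are

$$f_{\rm Katz}=\sum_{k\ge1}M^ke_s,\qquad h=\sum_{k\ge0}M^k\mathbf 1 .$$

Thus $h_s=1+\|f_{\rm Katz}\|_1$ is the total mass diffused from $s$. We use the following facts, the first of which follows from $d_{\max}\le\|A\|_2^2$:

$$d_{\max}\le\alpha^{-2},\qquad 0\le (M^k)_{uv}\le1,\qquad \mathbf 1\le h,\qquad M^kh\le h,\qquad \|h\|_2\le\sqrt n/\delta. \tag{2}$$

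**Localization.** The participation ratio is $p(f)=\|f\|_2^4/(n\|f\|_4^4)$, so $np(f)$ is an effective number of nonzero entries. We seek an estimate with

$$\|D^{-1/2}(\hat f-f)\|_\infty\le\epsilon. \tag{3}$$

This implies the customary guarantee

$$\|D^{-1}(\hat f-f)\|_\infty\le\epsilon. \tag{4}$$

The nodes with $|f_v|>\epsilon\sqrt{d_v}$ have volume at most $\|f\|_2^2/\epsilon^2$. The goal is a runtime close to this volume bound.

**Existing solvers.** Push methods [1, 3] stop when the residual is small. For $\alpha>1/d_{\max}$ this does not certify a small error, because many small residuals can add up at one node. Randomized propagation [5] pays in proportion to the diffused mass, which can be $n^{1/2-o(1)}$. Evaluating a polynomial approximation exactly reads a whole ball around the source.

## 3 A Local Solver via Boosted Walk Samplers

Fix $\kappa\in(0,1]$. Constants in this section may depend on $\kappa$.

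### 3.1 Walk samplers

No sampler can give every walk a probability comparable to its weight, since the weights may sum to far more than 1. We ask for this only in geometric mean over the two directions of a walk. Let $U$ be a parameter. Call a walk *tame* if $h_x\le U$ at each of its nodes $x$, and write $\bar\pi$ for the reversal of a walk $\pi$.

**Definition 3.1 (Walk sampler).** Given a node $x$, a *$k$-sampler* returns a random walk $\gamma$ of length $k$ from $x$ and a weight $W>0$ taking finitely many values. It must satisfy

$$\mathbb E[W\,1\{\gamma=\pi\}]=\alpha^k$$

for every length-$k$ walk $\pi$ from $x$. Put $V(\pi)=\alpha^{-k}\,\mathbb E[W^2\,1\{\gamma=\pi\}]$. The sampler has *defect at most $\Pi$* if $V(\pi)V(\bar\pi)\le\Pi$ for all tame $\pi$.

The *uniform step* moves to a uniform neighbor with weight $\alpha d_x$. It is a 1-sampler of defect at most $\alpha^2d_{\max}^2\le\alpha^{-2}$.

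**Lemma 3.2 (Defect controls variance).** Let $\mathbb E_x$ refer to a run from $x$ of a sampler with defect at most $\Lambda$. For every node $y$,

$$\sum_x\mathbb E_x\big[W^2\,1\{\gamma\text{ is tame and ends at }y\}\big]\le\Lambda .$$

### 3.2 Reducing the defect via rank resampling

Let $N$ be a large constant and $N'=\lceil N\ln N\rceil$. From a $k$-sampler $\mathcal S_0$ we build samplers $\mathcal S_t$ and random potentials $\Phi_t$, starting with $\Phi_0\equiv1$. Every call uses fresh randomness.

> **Boost.** A *round-$t$ trial at $x$* draws $(\gamma,W)$ from $\mathcal S_t(x)$ and computes the score $Z=W\cdot\Phi_t(\text{end of }\gamma)$.
>
> $\Phi_{t+1}(x)$: return the maximum of $\Phi_t(x)$ and the scores of $N'$ round-$t$ trials at $x$.
>
> $\mathcal S_{t+1}(x)$: run $N$ round-$t$ trials at $x$, and let $\mathrm{rk}_i=|\{j:Z_j\ge Z_i\}|$. Pick $i$ with probability $p_i\propto1/\mathrm{rk}_i$, and return $(\gamma_i,\,W_i/(Np_i))$.

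Suppose a walk has a large product of forward and backward weights. If its score is unusually high in one direction, resampling favors it and its weight falls. Otherwise such scores are common, and the potential jumps at an endpoint. The potentials are controlled by $h$, so they can jump only a few times.

**Theorem 3.3 (Properties of Boost).** For all $U\ge U_0(\kappa)$ there is $\Lambda=2^{O(\sqrt{\log U})}$, with $4\Lambda^3\le U$, such that the following holds. If $\mathcal S_0$ has defect at most $\Pi\in[1,U]$, then for an explicit number of rounds $R=R(U,\Pi)$:

1. **Unbiasedness.** $\mathcal S_R$ is a $k$-sampler.
2. **Small defect.** $\mathcal S_R$ has defect at most $\Lambda$.
3. **Nearly linear cost.** A call to $\mathcal S_R$ makes at most $\Lambda\Pi^{1+\kappa/2}$ calls to $\mathcal S_0$, and $O(\Lambda\Pi^{1+\kappa/2})$ other operations.

We write $\mathrm{Boost}(\mathcal S_0,\Pi)$ for $\mathcal S_R$.

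### 3.3 Removing the dependence on degrees

Let $\mathbf s\ge0$ have $\|\mathbf s\|_2=1$, and assume that we can draw the pair $(u,s_u)$ with probability $s_u^2$. The main case is $\mathbf s=e_s$. Given $\epsilon,\delta\in(0,1/2]$ and $H\ge1$, set

$$K=\Big\lceil\frac1\delta\ln\frac2{\epsilon\delta}\Big\rceil,\qquad \tau=\frac{\epsilon}{2K},\qquad U=\max\Big\{U_0,\frac{64K^2H}{\epsilon^2}\Big\},\qquad r=\Big\lceil\log_2\frac{40H}\tau\Big\rceil .$$

A product of samplers means running them in succession and multiplying their weights. Let $\mathcal W_0$ return the empty walk with weight 1, and for $j\ge1$ define

$$\mathcal W_1=\mathrm{Boost}(\text{uniform step},\alpha^{-2}),\quad \mathcal W_{2j}=\mathrm{Boost}(\mathcal W_j\mathcal W_j,\Lambda^3),\quad \mathcal W_{2j+1}=\mathrm{Boost}(\mathcal W_j\mathcal W_1\mathcal W_j,\Lambda^3).$$

> **LocalBoost.** If $\alpha\le\epsilon\delta$, return $0$. Otherwise, for each $k=0,\dots,K-1$:
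>
> 1. To form one sample, draw $u$ with probability $s_u^2$ and run $\mathcal W_k(u)$. If it ends at $y$ with weight $W$, set $Y=(W/s_u)\,Me_y$.
> 2. Let $\hat y_k$ be the coordinatewise median of $2r+1$ independent averages, each of $\lceil64\alpha^2\Lambda/\tau^2\rceil$ samples.
>
> Return $\hat f=\sum_{k<K}c_{k+1}\hat y_k$.

One sample costs about $\alpha^{-2}$ by Theorem 3.3. Its last step is taken exactly, to all neighbors, so only about $\alpha^2/\epsilon^2$ samples are needed. The two powers of $\alpha$ cancel, which is why the nearly linear cost of Boost matters.

**Theorem 3.4 (Runtime bound of LocalBoost).** Let $\alpha\|A\|_2\le1-\delta$ and $|c_k|\le1$. LocalBoost runs in time

$$\epsilon^{-2-\kappa}\cdot K^{O\left(\sqrt{\log(H/(\epsilon\delta))}\right)} .$$

If $h^\top\mathbf s\le H$, its estimate of (1) satisfies (3) with probability at least $0.9$. The choice $H=\sqrt n/\delta$ is always valid.

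For fixed $\delta$, the second factor is $(H/\epsilon)^{o(1)}$. Since $\kappa$ is arbitrary, this gives the bound in the abstract.

## 4 Applications to Typical Sources and the Participation Ratio

Here $\delta$ and $\kappa$ are fixed, $\alpha\|A\|_2\le1-\delta$, and $f=f_{\rm Katz}$. The dependence on $H$ is weak enough that $H$ can be chosen without looking at the graph.

**Corollary 4.1 (Graph-independent runtime).** With $H=\exp(\ln^{3/2}(1/\epsilon))$, LocalBoost runs in time $O(\epsilon^{-2-\kappa})$. On every graph, it achieves (3) with probability at least $0.9$ for all but a $(\delta H)^{-2}$ fraction of sources. If $n<(\delta H)^2$, there are no exceptions.

The next result turns the localization observed in [1, 3] into a runtime guarantee.

**Corollary 4.2 (Runtime via the participation ratio).** Let $\eta\in(0,1)$, and suppose that bounds $d_{\max}\le\Delta\le n$ and $np(f)\le P\le n$ are given. For every source, one can find $\hat f$ with $\|\hat f-f\|_4\le\eta\|f\|_4$, with probability at least $0.9$, in time

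$$O\big(\Delta P\,\eta^{-4}(n/\eta)^\kappa\big).$$

## 5 Lower Bounds

### 5.1 Limits of all local solvers for Katz

Fix any $\theta\in(0,1)$. All instances have $\alpha\|A\|_2\le\theta$ and $f=f_{\rm Katz}$. Randomized solvers must succeed with probability at least $2/3$.

**Can the polynomial factors be improved?**

**Proposition 5.1.**

(a) Guarantee (4) requires $\Omega(\epsilon^{-2})$ queries, even when $h_s=O(1/\epsilon)$.

(b) There is $\eta=\eta(\theta)>0$ with the following property. For all integers $1\le P\le\sqrt\Delta$, relative $\ell_4$ error $\eta$ requires $\Omega(\Delta P)$ queries on graphs with $d_{\max}\le\Delta+2$ and $np(f)=O(P)$.

**Can the exceptional sources be avoided?** Let $Q(\epsilon)$ be the fewest queries with which a randomized local solver achieves (4) on all graphs and all sources. Put $\rho=(1+\sqrt{1-\theta^2})/\theta$.

**Theorem 5.2 (Graph-independent complexity).** For all sufficiently small $\epsilon$,

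$$\frac{\ln^2(1/\epsilon)}{200\ln\rho}\le\ln Q(\epsilon)\le\frac{3\ln^2(1/\epsilon)}{\ln\rho}.$$

The same bounds hold for guarantee (3).

So a worst-case bound polynomial in $1/\epsilon$ alone, as in [1], is impossible at any fixed fraction of the spectral threshold.

**Is randomization needed?**

**Theorem 5.3 (Deterministic solvers).** For infinitely many $n$ there is $\epsilon=2^{-\Theta(\sqrt{\log n})}$ such that every deterministic local solver achieving (4) on trees with at most $n$ nodes needs more than $n/8$ queries.

This covers every solver in [1], with any thresholds. On the same instances LocalBoost takes time $2^{O(\sqrt{\log n}\log\log n)}$.

### 5.2 LocalSOR and LocalCH for PPR

In this subsection $\alpha$ is the PPR damping factor and $\mu=1-\alpha$. The residual of $x$ is $r=\alpha e_s-(I-\mu AD^{-1})x$. A node is *active* if $|r_u|\ge\alpha\epsilon d_u$, and updating it costs $d_u$. We recall two solvers from [1], both started at $x=0$.

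*LocalSOR* pushes an active node by setting $x_u\leftarrow x_u+\omega r_u$. The recommended parameter is $\omega^*=2/(1+\sqrt{1-\mu^2})$. In *FIFO order*, a push appends the active neighbors not already queued, and then $u$ itself if it is still active.

*LocalCH* sets $x^{(1)}=\alpha e_s$ and then updates the whole active set $S_t$:

$$x^{(t+1)}=x^{(t)}+\Big(\tfrac{2\chi_{t+1}}\mu r^{(t)}+\chi_t\chi_{t+1}(x^{(t)}-x^{(t-1)})\Big)_{S_t},\qquad \chi_1=\mu,\quad\chi_{t+1}=\big(\tfrac2\mu-\chi_t\big)^{-1}.$$

**Theorem 5.4 (Acceleration loses locality).** Let $c=\omega^*\mu$ and

$$p^*(\alpha)=\sup_{\beta>1}\frac{\ln\beta}{\ln((1+\beta)/c)}.$$

1. For fixed $\alpha$ and $p<p^*(\alpha)$, both LocalCH and FIFO LocalSOR with $\omega^*$ need $\Omega(\epsilon^{-p})$ operations on some bounded-degree graphs.
2. We have $p^*(\alpha)>1$ for all $\alpha<1/5$, and $p^*(\alpha)\to2$ as $\alpha\to0$.
3. For every $\omega\in(0,2)$ and every order of pushes, LocalSOR needs at most $1/(\omega(2-\omega)\alpha\epsilon^2)$ operations.

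Neither method therefore meets the $\tilde O(1/(\sqrt\alpha\,\epsilon))$ target of [20].

## 6 Limitations and Conclusion

The constants in LocalBoost are large, and we report no experiments. Our bound is not polynomial in $1/\delta$. For the choice $\alpha=1/(\|A\|_2+1)$ in [1] and $\epsilon\ge n^{-O(1)}$, it gives $n^{o(1)}$ overhead for all sources only when $\log\|A\|_2=o(\sqrt{\log n})$. The LocalSOR lower bound concerns the stated queue order. We do not decide the separate conjecture in [1] that is phrased through the average active volume, although any such bound must be superlinear in $1/\epsilon$ on our graphs.

At a fixed spectral gap, Katz diffusion remains locally computable without conservation of mass and without a degree bound. The exponent of $1/\epsilon$ becomes 2, randomization becomes necessary, and a weak dependence on the instance is unavoidable.

## A Related Work

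**Local solvers for Katz.** Push methods and the participation ratio were applied to Katz scores in [3] and developed in [1]. The nearly linear global solver of [4] covers the full range of $\alpha$, and its authors note that they have no analogue of the local PageRank runtime. The sublinear solver of [9] needs diagonal dominance, which for Katz again means $\alpha d_{\max}\le1$.

**Diffusions that conserve mass.** The accelerated PPR runtime has been achieved by a different algorithm [6], and [7] obtains $\epsilon^{-1-o(1)}$ using idealized linear solves. Theorem 5.4 concerns the particular iterations of [1]. The corresponding question for accelerated proximal gradient is studied in [19]. Tight bounds in $\ell_p$ norms for stochastic diffusions appear in [8].

**Sources of the sampling ideas.** Resampling promising walks is the principle of [10]. Nested unbiased samplers and iteratively improved guiding potentials appear in sequential Monte Carlo [11, 12]. Balancing forward and backward path probabilities is a form of the Schur test, used in [13] when suitable transition probabilities are available. Boost produces such a balance from local queries, at a cost nearly linear in the initial defect.

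**Sources of the lower bound.** Theorem 5.2 uses welded trees and the random embedding argument of [14]. Hiding a graph among trees of small spectral norm is due to Hastings and was developed in [15, 16]. Pairing two trees with large girth follows [17]. Lower bounds for functions of general sparse matrices appear in [9, 18].

## B Missing Proofs

### B.1 Proof of Lemma 3.2

Let $\pi$ be a tame walk from $x$ to $y$. By Cauchy–Schwarz,

$$\alpha^{2k}=\big(\mathbb E_y[W1\{\gamma=\bar\pi\}]\big)^2\le\alpha^kV(\bar\pi)\Pr\nolimits_y[\gamma=\bar\pi].$$

Hence

$$\mathbb E_x[W^21\{\gamma=\pi\}]=\alpha^kV(\pi)\le\frac{\Lambda\alpha^k}{V(\bar\pi)}\le\Lambda\Pr\nolimits_y[\gamma=\bar\pi].$$

Sum over all tame $\pi$ ending at $y$. The events on the right are disjoint. ∎

### B.2 Proof of Theorem 3.3

**Parameters.** Put $a=\sum_{i\le N}1/i$, $g=N/(3a^2)$ and $b=N+N'+1$. Choose $N$ so large that $g\ge a^2\ge2$ and $b\le g^{1+\kappa/2}$. Set

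$$\ell=\lceil\sqrt{\log_2U}\rceil,\qquad J=7\ell,\qquad\Lambda=b^{2J+1},\qquad R=2J+\lceil\log_g\Pi\rceil .$$

Since $\Lambda=2^{O(\sqrt{\log U})}$, we have $4\Lambda^3\le U$ for all large $U$.

**Cost.** A round-$(t+1)$ trial consists of $N+N'$ round-$t$ trials, one call to $\Phi_t$, and $O(1)$ other operations. So a round-$t$ trial makes at most $b^t$ calls to $\mathcal S_0$ and $O(b^t)$ other operations. Part 3 follows from

$$b^R\le b^{2J+1}\Pi^{\log_gb}\le\Lambda\Pi^{1+\kappa/2}\le\Lambda U^2. \tag{5}$$

**Unbiasedness.** If $\mathcal S_t$ is a $k$-sampler, the output $(\gamma,W)$ of $\mathcal S_{t+1}$ satisfies

$$\mathbb E[W1\{\gamma=\pi\}]=\sum_{i=1}^N\mathbb E\Big[p_i\frac{W_i}{Np_i}1\{\gamma_i=\pi\}\Big]=\alpha^k .$$

This proves part 1. By symmetry among the trials, we also have

$$\mathbb E[W^21\{\gamma=\pi\}]=\mathbb E\Big[\frac{W_1^2}{Np_1}1\{\gamma_1=\pi\}\Big]. \tag{6}$$

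**Thresholds.** Let $Z$ be the score of a round-$t$ trial at $x$. Let $q_t(x)$ be the least $z$ with $\Pr[Z>z]\le1/N$. Then $\Pr[Z\ge q_t(x)]\ge1/N$. Define deterministic numbers

$$\phi_0(x)=1,\qquad\phi_{t+1}(x)=\max\{\phi_t(x),q_t(x)\}.$$

Either $\phi_t(x)=1\le\Phi_t(x)$, or $\phi_t(x)=q_j(x)$ for some $j<t$. In the second case, $\Phi_t(x)$ is at least the maximum of $N'$ independent round-$j$ scores at $x$. Thus

$$\Pr[\Phi_t(x)<\phi_t(x)]\le(1-1/N)^{N'}\le1/N. \tag{7}$$

Bounding a maximum by a sum gives $\mathbb E\Phi_{t+1}\le(I+N'M^k)\,\mathbb E\Phi_t$ entrywise. By (2) and induction, $\mathbb E\Phi_t\le b^th$. Together with (7), this yields $\phi_t(x)\le2b^th_x$.

**Few rounds are bad.** Fix a tame walk $\pi$ from $x$ to $y$. Call round $t$ *bad* if

$$\phi_{t+1}(x)\phi_{t+1}(y)>2^\ell\phi_t(x)\phi_t(y),$$

and *good* otherwise. The product $\phi_t(x)\phi_t(y)$ starts at 1 and never decreases. By (5), it ends at most at $4b^{2R}U^2\le4\Lambda^2U^6\le U^7$. Hence at most $7\log_2U/\ell\le J$ rounds are bad.

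**The effect of one round.** Write $V_t$ for the function $V$ of $\mathcal S_t$. For a round-$t$ trial at $x$, the numbers

$$\nu_\pi(w)=\alpha^{-k}\,w\Pr[\gamma_1=\pi,\ W_1=w]$$

form a probability distribution. Let $\lambda_\pi(w)=\mathbb E[1/(Np_1)\mid\gamma_1=\pi,W_1=w]$. By (6),

$$V_t(\pi)=\sum_w\nu_\pi(w)\,w,\qquad V_{t+1}(\pi)=\sum_w\nu_\pi(w)\,w\,\lambda_\pi(w). \tag{8}$$

The $i$-th largest score has rank at least $i$, so $\sum_i1/\mathrm{rk}_i\le a$. Therefore $1/(Np_1)\le a\,\mathrm{rk}_1/N$, and $\lambda_\pi(w)\le a$ always.

Suppose that $w\,\phi_t(y)>q_t(x)$. For $j\ne1$, the event $Z_j\ge Z_1$ then implies that $Z_j>q_t(x)$, or that the potential drawn in trial 1 is below $\phi_t(y)$. Each has conditional probability at most $1/N$. So the conditional mean of $\mathrm{rk}_1$ is at most 3, and

$$w\,\phi_t(y)>q_t(x)\quad\Longrightarrow\quad\lambda_\pi(w)\le3a/N. \tag{9}$$

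The same statements hold for $\bar\pi$, with $x$ and $y$ exchanged.

Let $\Pi_t=V_t(\pi)V_t(\bar\pi)$. Every round has $\Pi_{t+1}\le a^2\Pi_t\le g\Pi_t$. In a good round, any weights with $ww'>2^\ell$ satisfy

$$w\phi_t(y)\cdot w'\phi_t(x)>\phi_{t+1}(x)\phi_{t+1}(y)\ge q_t(x)q_t(y).$$

Then (9) applies in at least one direction, so $\lambda_\pi(w)\lambda_{\bar\pi}(w')\le3a^2/N=1/g$. Multiply the expansions (8) for $\pi$ and $\bar\pi$, and separate the terms with $ww'\le2^\ell$. This gives

$$\Pi_{t+1}\le\Pi_t/g+g2^\ell\qquad\text{in every good round.}$$

**Conclusion.** Unroll these recurrences. The bad rounds multiply each term by at most $g^J$, and the additive terms from good rounds form a geometric series. Thus

$$\Pi_R\le g^{2J-R}\Pi+g^{J+1}2^\ell\sum_{i\ge0}g^{-i}\le1+2^{\ell+1}g^{J+1}\le\Lambda,$$

where the last step uses $g\le b/3$ and $2^\ell\le b^J$. ∎

### B.3 Proof of Theorem 3.4

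**Small $\alpha$.** Row $v$ of $M$ has Euclidean norm $\alpha\sqrt{d_v}$, so

$$|f_v|\le\alpha\sqrt{d_v}\sum_{k\ge0}\|M^k\mathbf s\|_2\le\alpha\sqrt{d_v}/\delta. \tag{10}$$

The output $0$ is therefore correct when $\alpha\le\epsilon\delta$. Assume now that $\alpha>\epsilon\delta$. Since $K\ge1/\delta$, we have $1\le\alpha^{-2}\le U$ and $\alpha>\tau$.

**The samplers.** In a product of samplers, $V$ is the product of its values on the pieces of the walk. The products used here are palindromes, so $\pi$ and $\bar\pi$ are cut at the same positions. Pieces of tame walks are tame. By induction and Theorem 3.3, each product has defect at most $\Lambda^3\le U$, and each $\mathcal W_k$ has defect at most $\Lambda$.

Only endpoints and weights need to be stored. A call to $\mathcal W_1$ costs $O(\Lambda\alpha^{-2-\kappa})$. Each of the at most $\log_2K$ further levels multiplies the cost by $O(\Lambda^7)$. Forming $Y$ takes a further $O(d_{\max})=O(\alpha^{-2})$ operations. One sample therefore costs $\alpha^{-2-\kappa}K^{O(\sqrt{\log U})}$.

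**Runtime.** There are $O(Kr\alpha^2\Lambda/\tau^2)$ samples. Their total cost is

$$\epsilon^{-2}\alpha^{-\kappa}K^{O(\sqrt{\log U})}\le\epsilon^{-2-\kappa}K^{O(\sqrt{\log U})}.$$

This absorbs the logarithmic cost of sorting the sparse vectors to compute averages and medians. Finally, $\log U=O(\log(H/(\epsilon\delta)))$.

**Accuracy of one average.** Fix $k<K$ and a node $v$. Unbiasedness gives $\mathbb EY_v=m_{k,v}:=(M^{k+1}\mathbf s)_v$. Split $Y=Y'+Y''$, where $Y'$ equals $Y$ if the sampled walk is tame and is zero otherwise. By Lemma 3.2,

$$\mathbb E[(Y'_v)^2]\le\alpha^2\sum_{y\sim v}\sum_u\mathbb E_u[W^21\{\gamma\text{ is tame and ends at }y\}]\le\alpha^2d_v\Lambda .$$

By Chebyshev's inequality, the average of $Y'_v$ deviates from its mean by more than $\tau\sqrt{d_v}/2$ with probability at most $1/16$.

A walk that is not tame visits a node with $h_x>U$ at some position $i\le k$. Using (2),

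$$\mathbb EY''_v\le\sum_{i=0}^k\sum_{x:\,h_x>U}(M^i\mathbf s)_x(M^{k+1-i})_{xv}\le\sum_{i=0}^k\frac{h^\top M^i\mathbf s}U\le\frac{KH}U\le\frac\tau{32}.$$

Since $Y''\ge0$, Markov's inequality shows that the average of $Y''_v$ deviates from its mean by more than $\tau/2$ with probability at most $1/16$.

Let $\xi$ be the probability that the average of $Y_v$ misses $m_{k,v}$ by more than $\tau\sqrt{d_v}$. We have shown that $\xi\le1/8$. Also $\xi\le2m_{k,v}/\tau$, because a nonnegative variable has mean absolute deviation at most twice its mean.

**A union bound independent of $n$.** The median misses by more than $\tau\sqrt{d_v}$ with probability at most

$$2^{2r+1}\xi^{r+1}\le2^{1-r}\xi\le2^{2-r}m_{k,v}/\tau .$$

Since $\sum_{k,v}m_{k,v}\le h^\top\mathbf s\le H$, the total failure probability is at most $2^{2-r}H/\tau\le0.1$.

Outside this event, the first $K$ terms of (1) have total error at most $K\tau\sqrt{d_v}=\epsilon\sqrt{d_v}/2$ at each $v$. The remaining terms have Euclidean norm at most $(1-\delta)^K/\delta\le\epsilon/2$. This proves (3). The last assertion follows from $h^\top\mathbf s\le\|h\|_2\le\sqrt n/\delta$. ∎

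### B.4 Proofs of the corollaries

**Corollary 4.1.** Apply Theorem 3.4 with $\kappa/2$. Its second factor is

$$\exp\big(O(\ln^{3/4}(1/\epsilon)\ln\ln(1/\epsilon))\big)=\epsilon^{-o(1)}.$$

Since $\sum_sh_s^2\le n/\delta^2$, at most $n/(\delta H)^2$ sources have $h_s>H$. ∎

**Corollary 4.2.** Let $\mathbf s=Ae_s/\sqrt{d_s}$ and $\nu=\alpha\sqrt{d_s}$. Then

$$f=Me_s+\nu\sum_{k\ge1}M^k\mathbf s,$$

and $\nu\le\|f\|_2$ by nonnegativity. Compute $Me_s$ exactly. Estimate the sum by Theorem 3.4, with $H=\sqrt n/\delta$, $\epsilon=\eta^2/(2\sqrt{\Delta P})$, and a sufficiently small constant in place of $\kappa$. This takes the stated time and gives $x$ with

$$\|x-f\|_\infty\le\sigma:=\nu\eta^2/(2\sqrt P).$$

Put $\hat f_v=\max\{x_v-\sigma,0\}$. Then $0\le f_v-\hat f_v\le\min\{f_v,2\sigma\}$, so

$$\|\hat f-f\|_4^4\le4\sigma^2\|f\|_2^2\le\eta^4\|f\|_2^4/P\le\eta^4\|f\|_4^4.\qquad∎$$

### B.5 Proof of Proposition 5.1

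(a) Let $s$ be the center of a star with $d=\lfloor(\theta/2\epsilon)^2\rfloor$ leaves, and let $\alpha=\theta/\sqrt d$. Each leaf has $f_v\ge\alpha\ge2\epsilon$, so the solver must see every leaf. By (2), $h_s=O(1/\epsilon)$.

(b) Give $s$ the neighbors $u_1,\dots,u_P$. For each $i$, add a node $t_i$ and $\Delta$ *middle* nodes adjacent to both $u_i$ and $t_i$. Attach $\Delta$ leaves to each middle node. Then $\|A\|_2\le\sqrt P+\sqrt{2\Delta}+\sqrt\Delta\le4\sqrt\Delta$. Take $\alpha=\theta/(4\sqrt\Delta)$ and $\delta=1-\theta$.

We have $\|f\|_2\le\alpha\sqrt P/\delta$ and $f_{u_i}\ge\alpha$, so $np(f)\le P/\delta^4$. By symmetry of the $P$ branches, $f_v\le\alpha/\delta$ for $v\ne s$. Also $f_s\le\alpha^2P/\delta\le\alpha/\delta$. Hence $\|f\|_4^4\le\|f\|_\infty^2\|f\|_2^2\le P\alpha^4/\delta^4$. Since $f_{t_i}\ge\alpha^3\Delta=\alpha\theta^2/16$, relative error $\eta=\delta\theta^2/32$ forces the solver to see at least half of the $t_i$.

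Order all adjacency lists independently at random, and consider a solver making $Q$ queries. At a middle node queried fewer than $\Delta/2$ times, the next query returns its $t_i$ with probability at most $2/\Delta$. At most $2Q/\Delta$ middle nodes are queried $\Delta/2$ times or more. The expected number of $t_i$ seen is therefore at most $4Q/\Delta$, which forces $Q=\Omega(\Delta P)$. ∎

### B.6 Proof of Theorem 5.2

**Upper bound.** By (10), we may assume $\alpha>\epsilon(1-\theta)$, so $d_{\max}=O(\epsilon^{-2})$. For $z\in[-1,1]$, the Chebyshev expansion is

$$\frac1{1-\theta z}=\frac1{\sqrt{1-\theta^2}}\Big(1+2\sum_{k\ge1}\rho^{-k}T_k(z)\Big).$$

Truncation at degree $k=(\ln(1/\epsilon)+O_\theta(1))/\ln\rho$ has uniform error at most $\epsilon$. Substitute $M/\theta$ for $z$, apply the result to $e_s$, and subtract $e_s$. This gives (3) after reading the ball of radius $k$. Hence $\ln Q(\epsilon)\le(2+o(1))\ln^2(1/\epsilon)/\ln\rho$.

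**The hard graph.** Set

$$b=\lceil\epsilon^{-1/3}\rceil,\qquad g=\Big\lfloor\frac{\ln(1/\epsilon)}{24\ln\rho}\Big\rfloor,\qquad j=2g+1.$$

Take two complete $b$-ary trees of depth $j$, rooted at $s$ and $t$. Repeatedly join an unmatched leaf of the first to an unmatched leaf of the second at current distance more than $2g$. A ball of radius $2g$ has at most $2b^{2g}<b^j/2$ nodes, so at least $b^j/2$ edges can be added. The resulting graph has girth greater than $2g$.

Attach infinite trees so that every degree becomes $b+1$. We will cut them at a large finite depth. The graph is a forest plus a matching, and a forest of maximum degree $b+1$ has norm at most $2\sqrt b$. So $\alpha=\theta/(2\sqrt b+1)$ is admissible.

**The entry $f_t$ is large.** In the $(b+1)$-regular tree, let $F$ be the total weight of first-passage walks from a node to a given neighbor. Conditioning on the first step gives $F=\alpha+b\alpha F^2$. With $\theta'=2\alpha\sqrt b$, it follows that

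$$F\sqrt b\ge\frac{1-\sqrt{1-\theta'^2}}{\theta'}\ge\rho^{-2}$$

for small $\epsilon$, since the middle expression tends to $1/\rho$.

Each matching edge gives a different lift of $t$ at distance $2j+1$ from the root of the universal cover. In the infinite graph, therefore, $f_t\ge\frac12b^jF^{2j+1}$. By monotone convergence, a sufficiently deep cut retains

$$f_t\ge\tfrac14b^{-1/2}\rho^{-8g-6}=\Omega_\theta(\epsilon^{1/2})>\epsilon(b+1).$$

A correct solver must therefore see $t$. Put $Q=\lfloor b^{g/2}/4\rfloor$, and cut deep enough that all nodes within distance $Q$ of $s$ keep degree $b+1$.

**The node $t$ is hard to find.** Randomize node names and adjacency-list orders. Let each neighbor query also reveal the position of the edge in the other endpoint's list, so that we may assume no known edge is queried.

Run the solver on the universal cover, with random names and orders. It explores a rooted tree with at most $Q$ edges. By symmetry, given the shape of this tree, the children of each node are placed at distinct uniformly random neighbors other than its parent. Projecting to the graph couples this run with the real one until two explored nodes have the same image.

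Consider distinct explored nodes $y$ and $z$. If their tree distance is at most $2g$, their images differ by the girth bound. Otherwise one of them, say $y$, is at least $g+1$ steps below their lowest common ancestor. Condition on the placement of $z$ and of the ancestor $g$ steps above $y$. The last $g$ steps to $y$ are uniform among $b^g$ non-backtracking continuations. Their endpoints have distinct images, again by the girth bound. So $y$ and $z$ collide with probability at most $b^{-g}$.

Since $\mathrm{dist}(s,t)>g$, the same argument shows that each explored node maps to $t$ with probability at most $b^{-g}$. The real run thus sees $t$ with probability at most

$$\Big(\tbinom{Q+1}2+Q\Big)b^{-g}\le2Q^2b^{-g}\le1/8 .$$

Finally, $\ln Q=(1/144-o(1))\ln^2(1/\epsilon)/\ln\rho$. ∎

### B.7 Proof of Theorem 5.3

Let $b=2^j$, $n=4b^j$, $\alpha=\theta/(2\sqrt b)$ and $\epsilon=(\theta/2)^{2j+2}/(8b^2)$. Then $\log_2n=j^2+2$ and $\epsilon=2^{-\Theta(j)}$.

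Run the solver from the root $s$ of a complete $b$-ary tree of depth $j$. If it makes at most $n/8=b^j/2$ queries, at least half of the leaves are never queried. Attach one new leaf to each of those. Both trees have at most $n$ nodes and norm at most $2\sqrt b$, and the solver returns the same answer on both.

Each new leaf creates a closed walk of length $2j+2$ at $s$. So $f_s$ increases by at least $\frac12b^j\alpha^{2j+2}=4\epsilon d_s$. The answer violates (4) on one of the two trees. ∎

### B.8 Proof of Theorem 5.4

**Part 1.** Note that $c<2$. Choose $\beta>1$ and then a large integer $a$ so that

$$\bar d=a(1+\beta)+2,\qquad\zeta=ca/\bar d<1$$

satisfy $\ln\beta/\ln(1/\zeta)\ge p$. Let $L$ be the largest integer with $\zeta^L\ge2a^3\epsilon$.

Build layers $V_0=\{s\},V_1,\dots,V_L$, with $|V_1|=a$ and $|V_{j+1}|=\lceil\beta|V_j|\rceil$ for $j\ge1$. Join $s$ to all of $V_1$. For $j\ge1$, join node $i$ of $V_{j+1}$ to its *parents* $ia,\dots,ia+a-1$ in $V_j$, with indices taken modulo $|V_j|$. Each node has at most $a\beta+2$ children, so all degrees are at most $\bar d$.

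Write $z_u=r_u/(\alpha d_u)$. Initially $z_s=1/a$. A LocalSOR push at $u$ adds $cz_u/d_v$ to $z_v$ at each neighbor $v$. We claim by induction on $j$ that:

- all of $V_j$ enters the queue before any node of $V_j$ is pushed;
- each $u\in V_j$ has $z_u\ge\zeta^j/a^2$ at its first push.

This is immediate for $j=0$ and $j=1$. Suppose it holds for some $1\le j<L$, and let $v\in V_{j+1}$.

The first push of any parent adds at least $\zeta^{j+1}/a^3\ge\epsilon$ to $z_v$. So $v$ enters the queue at the earliest such push. This entry comes after the first entries of all nodes in $V_j$, which proves the first claim. It also comes before the second entry of each parent, and before any entry from $V_{j+2}$. When $v$ is first pushed, each parent has thus been pushed exactly once and no child has been pushed. Hence

$$z_v\ge(ca/\bar d)\,\zeta^j/a^2=\zeta^{j+1}/a^2.$$

Every node of $V_L$ is therefore pushed. The work is at least $\beta^{L-1}=\Omega(\epsilon^{-p})$.

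For LocalCH, the map $\chi\mapsto(2/\mu-\chi)^{-1}$ is increasing, fixes $c/2$, and maps $[c/2,\mu]$ into itself. So $2\chi_t\ge c$ for all $t$. The iterate $x^{(t)}$ is supported on layers below $t$, so the momentum term vanishes on $V_t$ at time $t$. If all of $V_t$ is active at time $t\ge1$, then each $v\in V_{t+1}$ has

$$z_v^{(t+1)}=\frac{2\chi_{t+1}}{d_v}\sum_{u\text{ parent of }v}z_u^{(t)} .$$

The first step gives $z^{(1)}\ge\mu/(a\bar d)\ge\zeta/(2a^2)$ on $V_1$. By induction, $z^{(t)}\ge\zeta^t/(2a^2)\ge\epsilon$ on $V_t$ for all $t\le L$. The same work bound follows.

**Part 2.** The inequality $c>1$ is equivalent to $2\mu-1>\sqrt{1-\mu^2}$, that is, to $\mu>4/5$. In that case any $\beta>1/(c-1)$ has $(1+\beta)/c<\beta$, so $p^*>1$.

Since $(1+\beta)/c\ge\sqrt\beta$, we always have $p^*\le2$. As $\alpha\to0$ we have $c\to2$, and $\ln\beta/\ln((1+\beta)/2)\to2$ as $\beta\to1$. Hence $p^*\to2$.

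**Part 3.** Let $B=I-\mu D^{-1/2}AD^{-1/2}\succeq\alpha I$ and $\tilde r=D^{-1/2}r$. The energy $\tilde r^\top B^{-1}\tilde r$ is nonnegative and initially at most $\alpha$. A push replaces $\tilde r$ by $\tilde r-\omega\tilde r_uBe_u$. Since $B_{uu}=1$, it lowers the energy by

$$\omega(2-\omega)\tilde r_u^2\ge\omega(2-\omega)\alpha^2\epsilon^2d_u .$$

Summing over all pushes gives the bound. ∎
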